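# ROOT-n DECONVOLUTION IN WEIGHTED $L_1$-SPACES FOR INVERTIBLE LINEAR PROCESSES OBSERVED WITH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible linear process is observed with additive i.i.d. noise. The coefficients, the innovation distribution and the noise distribution are unknown. We assume enough moments, zero-free characteristic functions with regular logarithms, sufficiently fast decay of the coefficients, and a noise variance that is known or is a smooth function of finitely many autocovariances. We construct an estimator of the stationary density of the hidden process and give a condition under which it is $n^{1/2}$-consistent and asymptotically Gaussian in weighted $L_1$-spaces. For ordinary smooth innovations and noise, the condition holds for every invertible ARMA process with an autoregressive part, whatever the order of smoothness of the noise. For supersmooth innovations, noise of at most the same order and exponentially decaying coefficients, a variational problem over linear filters gives a threshold. On one side of it the rate is parametric. On the other side the estimator has a slower polynomial rate, whose exponent is minimax if the innovation and noise densities have polynomial lower bounds.

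*AMS 2020 subject classification.* Primary: 62G07, 62G20, 62M10. Secondary: 62C20.

*Key words and phrases.* Measurement error, unknown error distribution, Kotlarski identity, plug-in estimator, functional limit theorem, minimax rate.

## 1. Introduction.

Densities of variables observed with additive noise are hard to estimate. Over the usual smoothness classes the optimal rates deteriorate as the noise becomes smoother, even if its distribution is known; see Carroll and Hall (1988) and Fan (1991). Deconvolution kernel estimators for time series are studied by Masry (1991), van Es, Spreij and van Zanten (2005) and, for linear processes, Kulik (2008). Under weak dependence they behave as for independent data. Dependence is known to help with identification when the noise distribution is unknown. Gassiat, Le Corff and Lehéricy (2022) prove this for light-tailed signals and obtain logarithmic minimax rates. For hidden autoregressions with known noise distribution, Dedecker, Samson and Taupin (2014) obtain parametric rates for the autoregression parameter.

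Without noise, the structure of a model can give parametric rates for the density itself. This goes back to Frees (1994) and Saavedra and Cao (1999); see Truquet (2019) for nonlinear models. Schick and Wefelmeyer (2007, 2008) prove it for invertible linear processes, in the supremum norm and in weighted $L_1$-norms. Their estimators use residuals that approximate the innovations. Noise destroys this approximation. We show that the parametric rate can nevertheless survive, and we determine what decides this.

We observe $Z_1,\dots,Z_n$ from
$$Z_t=X_t+\eta_t,\qquad X_t=\sum_{s=0}^\infty\varphi_s\varepsilon_{t-s},\qquad t\in\mathbb Z. \tag{1.1}$$
Here $(\varepsilon_t)$ and $(\eta_t)$ are independent i.i.d. sequences with mean zero, $\varepsilon_0$ is nondegenerate, $\varphi_0=1$, and $\varphi_s=0$ for $s<0$. Put $\mu=\max_s|\varphi_s|$. A star denotes the Fourier transform, and $f^*$, $g^*$, $h^*$ are the characteristic functions of $\varepsilon_0$, $\eta_0$, $X_0$. We estimate the density $h$ of $X_0$ in the space $L_{V_r}$ with norm $\|y\|_{V_r}=\int(1+|x|)^r|y(x)|\,dx$, where $r\ge0$. Fix an integer $m>r+1/2$ and set $k=2m+10$. Our assumptions are as follows.

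(C) *We have $\varphi_s\neq0$ for some $s\ge1$.*

(I) *The function $\phi(z)=\sum_s\varphi_sz^s$ has no zeros with $|z|\le1$.*

(S) *The series $\sum_s s^9|\varphi_s|$ converges.*

(F) *The variables $\varepsilon_0$ and $\eta_0$ have finite moments of order $k$. Moreover, $f^*=e^L$ and $g^*=e^M$, where $L(0)=M(0)=0$ and $L$, $M$ have bounded derivatives of orders $2,\dots,k$.*

(R) *The variance $\sigma^2$ of $\eta_0$ is a known function of finitely many of the autocovariances $\gamma_s=E[Z_0Z_s]$, continuously differentiable near their true values.*

By the Lévy–Khintchine formula, (F) holds for all infinitely divisible laws with $k$ moments. Examples are the centered normal, Laplace, gamma, logistic and log-$\chi^2$ laws.

Something like (R) is needed, since in the Gaussian case part of the noise can be moved into the signal. Condition (R) holds if $\sigma^2$ is known. It also holds for ARMA$(p,q)$ signals of known exact orders with $q<p$. The Yule–Walker equations at lags $p+1,\dots,2p$ then give the autoregression coefficients, and the one at lag $p$ gives $\sigma^2$. For AR(1) we get $\sigma^2=\gamma_0-\gamma_1^2/\gamma_2$.

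For a summable sequence $x$ put $(\Phi x)_s=\sum_t\varphi_{t-s}x_t$, so that
$$\sum_tx_tZ_t=\sum_s(\Phi x)_s\varepsilon_s+\sum_tx_t\eta_t. \tag{1.2}$$
A *filter* is a finitely supported real sequence $w$ with $(\Phi w)_0=1$. Let $\psi_w$ be the characteristic function of $\sum_tw_tZ_t$. Define $a$, supported by $s\le0$, and $b$, supported by $s\ge1$, through
$$\sum_{s\ge0}a_{-s}z^s=\frac1{\phi(z)},\qquad b_s=\frac{\varphi_s}{\sum_{t\ge1}\varphi_t^2}.$$
Set $(A_t,B_t,T_t)=\sum_s(a_s,b_s,w_s)Z_{t+s}$ and $\psi_{jl}(u)=E[A_0^jB_0^le^{iuT_0}]$ for $j,l\in\{0,1\}$. Write $\psi=\psi_{00}=\psi_w$. The only innovation or noise variable that enters both $A_0$ and $B_0$ is $\varepsilon_0$. We shall see that therefore, for every filter,
$$\psi\psi_{11}-\psi_{10}\psi_{01}=-L''\psi^2. \tag{1.3}$$
Identities of this type originate with Kotlarski (1967) and were used for estimation by Li and Vuong (1998). For the use of second derivatives see Székely and Rao (2000) and Bonhomme and Robin (2010). What matters here is that $w$ is free, and that $\psi_w(u)$ may decay much more slowly than $h^*(u/\mu)$.

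The estimator is built in three steps. First, let $p_n=\lceil n^{1/13}\rceil$. Put $\hat\gamma_s=n^{-1}\sum_{t=1}^{n-|s|}Z_tZ_{t+|s|}$ for $|s|\le p_n$ and $\hat\gamma_s=0$ otherwise. Obtain $\hat\sigma^2$ by substitution in (R). With $\hat c_s$ the Fourier coefficients of $\log(\sum_s\hat\gamma_se^{is\omega}-\hat\sigma^2)$, define $\hat\varphi$ by Kolmogorov's factorization formula
$$\sum_{s\ge0}\hat\varphi_sz^s=\exp\sum_{s\ge1}\hat c_sz^s .$$
Define $\hat a$, $\hat b$, $\hat\mu$ from $\hat\varphi$. If one of these quantities is undefined, we estimate $h$ by zero.

Second, since a good filter is not known, we average (1.3) over all filters. Let $\Xi$ be the disjoint union of the cubes $\Xi_\ell=[-\ell,\ell]^{2\ell}$, $\ell\ge1$. Let $\Pi$ spread mass $2^{-\ell}$ uniformly over $\Xi_\ell$. A point $\xi=(\xi_s)_{0<|s|\le\ell}$ determines the filter with entries $w_s=\xi_s$ and $w_0=1-\sum_{s=1}^\ell\xi_s\varphi_s$. Thus $\psi_{jl}$ becomes a function of $(\xi,u)$. Define $\hat A_t,\hat B_t,\hat T_t$ by using the estimated coefficients and replacing unobserved $Z$'s by zero. Put $\hat\psi_{jl}=n^{-1}\sum_{t=1}^n\hat A_t^j\hat B_t^le^{iu\hat T_t}$, $\hat\psi=\hat\psi_{00}$, and
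$$\hat L''=-\frac{\int\overline{\hat\psi}^{\,2}(\hat\psi\hat\psi_{11}-\hat\psi_{10}\hat\psi_{01})\,d\Pi}{\hat S^4},\qquad \hat S^4=\int|\hat\psi|^4\,d\Pi,\qquad \hat L(0)=\hat L'(0)=0.$$

Third, we stop where $\hat S$ approaches the level of its sampling error, in the spirit of Neumann (1997) and Politis (2003). Let $\Theta(u)=\exp(\log^{3/2}(1+|u|))$, and let $K>0$ be the solution of
$$\min_{0\le u\le K}\hat S(u)=n^{-1/2}\Theta(K). \tag{1.4}$$
Fix a smooth function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Our estimator $\hat h$ is the real function with Fourier transform
$$\hat h^*(v)=\chi(K^2-\hat\mu^2v^2)\exp\sum_s\hat L(\hat\varphi_sv).$$
It uses no information on the smoothness of innovations or noise. The following condition says that some filter is good enough.

(H) *There are a filter $w$ and a $c>0$ such that, for all large $u$,*
$$|h^*(u/\mu)|\le\exp(-c\log^2u)\min_{0\le v\le u}|\psi_w(v)|.$$

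**Theorem 1.** *Suppose (C), (I), (S), (F), (R) and (H) hold. Then $n^{1/2}(\hat h-h)$ has a centered Gaussian weak limit in $L_{V_r}$.*

To see when (H) holds, and what happens otherwise, we consider the usual scales of smoothness. Let $0<c_1<\infty$ and $0\le c_2<\infty$.

(D$_0$) *The functions $|u|^{c_1}|f^*(u)|$ and $|u|^{c_2}|g^*(u)|$ lie between positive constants for $|u|\ge1$.*

(D$_\alpha$) *As $|u|\to\infty$, we have $-|u|^{-\alpha}\log|f^*(u)|\to c_1$ and $-|u|^{-\alpha}\log|g^*(u)|\to c_2$. Here $0<\alpha\le2$.*

For $0\le\alpha\le2$, with $0^0=0$, put
$$\lambda=c_1\sum_s|\varphi_s/\mu|^\alpha,\qquad \kappa_w=c_1\sum_s|(\Phi w)_s|^\alpha+c_2\sum_s|w_s|^\alpha,\qquad\kappa=\inf_w\kappa_w,$$
where the infimum is over all filters.

For minimax statements we fix the coefficients and the noise distribution and vary the innovation density near $f$. Let $\mathcal F$ consist of the densities between $f/2$ and $2f$ that have the same mean and variance as $f$ and a characteristic function $e^{\tilde L}$ with $|(\tilde L-L)^{(j)}|\le1$ for $j=0,\dots,k$. We call $r_n$ a *lower rate* if there is a $c>0$ such that, for all large $n$,
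$$\inf_{\tilde h}\sup_{\mathcal F}\Pr(\|\tilde h-h\|_1\ge cr_n)\ge1/4.$$
Here $h$ varies with the innovation density, and the estimators $\tilde h$ may use the coefficients and the noise distribution. The lower bounds require a tail condition.

(T) *The variables $\varepsilon_0$ and $\eta_0$ have densities $f$ and $g$ bounded below by a positive multiple of $(1+|x|)^{-2k}$.*

Any two densities satisfying (F) can be made to satisfy (T) by an arbitrarily small change in $L_1$. It suffices to add compound Poisson variables with small intensity and jump density proportional to $(1+|x|)^{-2k}$. This preserves (F), (D$_0$) and (D$_\alpha$), with the same $c_1$ and $c_2$.

**Theorem 2.** *Suppose (C), (I), (S), (F) and (D$_0$) hold.*

*(a) If $\phi$ is rational but not a polynomial, then (H) holds. Under (R), Theorem 1 therefore applies, whatever the values of $c_1$ and $c_2$.*

*(b) Let $\phi$ be a polynomial of degree $q$. Assume (T), that $c_1,c_2>1$, and that $L'$ and $M'$ are bounded. Then $n^{-\lambda/(2\kappa)}$ is a lower rate. We have $\kappa=\lambda+c_2$ if $q=1$, and for Lebesgue almost all coefficient vectors if $q>1$. In these cases no estimator is $n^{1/2}$-consistent uniformly over $\mathcal F$.*

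**Theorem 3.** *Suppose (C), (I), (F), (R) and (D$_\alpha$) hold for some $\alpha\in(0,2]$, and the $\varphi_s$ decay exponentially.*

*(a) If $\lambda>\kappa$, then (H) holds and Theorem 1 applies. This is always the case if $c_2=0$.*

*(b) Let $\lambda\le\kappa$ and $\delta>0$. Then $\|\hat h-h\|_{V_r}=O_p(n^{-\lambda/(2\kappa)+\delta})$ uniformly over $\mathcal F$. If (T) holds, then $n^{-\lambda/(2\kappa)-\delta}$ is a lower rate.*

The threshold is explicit for $\alpha=2$. This case covers infinitely divisible innovations and noise whenever the innovations have a Gaussian component; $2c_1$ and $2c_2$ are then the variances of the Gaussian components. Put $W(z)=\sum_tw_tz^{-t}$. Then $\kappa_w$ is the mean of $(c_1|\phi|^2+c_2)|W|^2$ over the unit circle, and the mean of $\phi W$ is one. The Cauchy–Schwarz inequality and its case of equality give
$$\frac{c_1}\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{c_1|\phi(e^{i\omega})|^2}{c_1|\phi(e^{i\omega})|^2+c_2}\,d\omega,\qquad\text{while}\qquad\frac{c_1}\lambda=\frac{\max_s\varphi_s^2}{\sum_s\varphi_s^2}.$$
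In the Gaussian model with variances $2c_1$ and $2c_2$, the first number is the fraction of the variance of an innovation explained by the whole noisy record. The second is the largest such fraction explained by $X_0$. So the rate is parametric if the noisy record says more about a single innovation than $X_0$ does. Under (T), the minimax rate is slower if it says less.

For AR(1) with coefficient $\vartheta$ and $c=c_2/c_1$, the inequality $\lambda>\kappa$ reads
$$(1-\vartheta^2)^2\big(1+c(1-\vartheta)^2\big)\big(1+c(1+\vartheta)^2\big)<1.$$
For $\vartheta=0.9$ it allows $c$ up to about $6.9$.

We do not decide whether the exact rate $n^{-1/2}$ is attainable when $\lambda=\kappa$, and we do not address efficiency. Condition (F) excludes characteristic functions with zeros, so our theorems do not contain the noise-free results cited above.

Sections 2 and 3 collect inequalities and a central limit theorem. Sections 4 and 5 treat the estimated coefficients and the empirical transforms. In Sections 6 and 7 we expand $\hat L$ and $\hat h$ and prove Theorem 1. Section 8 bounds the information that the record carries about high frequencies of $f$. Theorems 2 and 3 are proved in Section 9.

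## 2. Some inequalities.

Write $\langle x\rangle=1+|x|$. The letter $C$ denotes constants, and $P(u)$ denotes functions of the form $C\langle u\rangle^C$. Both may change from line to line. In Sections 4–7 we assume (C), (I), (S), (F) and (R). There the constants depend only on $m$, $\chi$, $\varphi$, $\gamma$, the function in (R), the bounds in (F) and a fixed filter. The $O_p$- and $o_p$-bounds in those sections come from Markov's inequality with such constants. Hence they are uniform over $\mathcal F$.

For an $m$ times differentiable $F$ put $[F](u)=\sum_{j=0}^m|F^{(j)}(u)|/j!$. The Leibniz rule gives $[FG]\le[F][G]$. Hence, where $[F]\le1/2$,
$$[(1+F)^{-1}-1]\le2[F],\qquad[e^F-1-F]\le[F]^2. \tag{2.1}$$
Since $m>r+1/2$, the Cauchy–Schwarz inequality and Plancherel's theorem yield
$$\|y\|_{V_r}^2\le C\int[y^*]^2(v)\,dv. \tag{2.2}$$

Let $F(0)=F'(0)=0$, and let $x$, $y$ be summable sequences bounded in absolute value by $\nu\le\mu+1$. Then
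$$\Big[\sum_s\big(F(x_s\,\cdot)-F(y_s\,\cdot)\big)\Big](v)\le C\langle v\rangle^2\|x-y\|_1\max_{|u|\le\nu|v|}[F''](u). \tag{2.3}$$
Indeed, the derivative of $F(tv)$ in $t$ is $vF'(tv)$. Its first $m$ derivatives in $v$ involve only $F',\dots,F^{(m+1)}$, and $|F'(tv)|\le\nu|v|\max|F''|$ for $|t|\le\nu$.

For sequences we use the norms $\|x\|_\pm=\sum_s\langle s\rangle^{\pm2}|x_s|$, with corresponding spaces $\ell_\pm$. They satisfy
$$\|x*y\|_\pm\le\|x\|_+\|y\|_\pm. \tag{2.4}$$

## 3. A central limit theorem in $L_4$.

Put $\zeta_t=(\varepsilon_t,\eta_t)$. For a function $W$ of this sequence, let $W^{(j)}$ be obtained by replacing $\zeta_j$ with an independent copy. The next lemma follows the projection method of Hannan (1973) and Wu (2005).

**Lemma 1.** *Let $W_t=F(\zeta_{t+s}:s\in\mathbb Z)$ be centered random elements of a separable $L_4$-space with $E\|W_0\|^2<\infty$. Suppose the numbers $\delta_j=(E\|W_0-W_0^{(j)}\|^2)^{1/2}$ are summable. Then $n^{-1/2}\sum_{t=1}^nW_t$ has a centered Gaussian weak limit, and*
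$$\Big(E\Big\|n^{-1/2}\sum_{t=1}^nW_t\Big\|^2\Big)^{1/2}\le C\sum_j\delta_j. \tag{3.1}$$

*Proof.* Let $E_j$ be conditional expectation given $\zeta_s$, $s\le j$. Then $W_t=\sum_j(E_{t+j}-E_{t+j-1})W_t$. For fixed $j$ the summands are martingale differences in $t$. Their mean squared norm is at most $\delta_j^2$, because $(E_j-E_{j-1})W_0=E_j(W_0-W_0^{(j)})$. Martingale differences $d_t$ in $L_4$ satisfy $E\|\sum d_t\|^2\le C\sum E\|d_t\|^2$; see Pinelis (1994, Section 2). This gives (3.1).

Take finite rank contractions $Q_N$ converging strongly to the identity, and put $W_{t,N}=Q_NE(W_t\mid\zeta_{t-N},\dots,\zeta_{t+N})$. This sequence is finite-dimensional and $2N$-dependent, so it obeys the central limit theorem. The numbers $\delta_j$ belonging to $W_t-W_{t,N}$ are at most twice the original ones and tend to zero as $N\to\infty$. By (3.1), the normalized sums of $W_{t,N}$ approximate those of $W_t$ in mean square, uniformly in $n$. Hence the latter converge weakly. The limit is a weak limit of centered Gaussian laws and so is centered Gaussian. □

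## 4. Estimating the coefficients.

Let $\theta=(\varphi,a,b)$, $\hat\theta=(\hat\varphi,\hat a,\hat b)$ and $\tilde\gamma_s=n^{-1}\sum_{t=1}^nZ_tZ_{t+|s|}$. Lemma 1 gives
$$\sup_sE|\tilde\gamma_s-\gamma_s|\le Cn^{-1/2}. \tag{4.1}$$
In particular, $n^{1/2}(\tilde\gamma-\gamma)$ is tight in $\ell_-$.

**Lemma 2.** *With probability tending to one, $\hat\theta$ is well defined. We have $\|\theta\|_+<\infty$ and $\|\hat\theta-\theta\|_+=o_p(n^{-1/4})$. There is a bounded linear map $J:\ell_-\to\ell_-^3$ with*
$$\|\hat\theta-\theta-J(\tilde\gamma-\gamma)\|_-=o_p(n^{-1/2}).$$

*Proof.* Condition (S) implies $\sum_s|s|^9|\gamma_s|<\infty$. Also $E|\hat\gamma_s-\tilde\gamma_s|\le C|s|/n$ for $|s|\le p_n$. Together with (4.1) this gives
$$\|\hat\gamma-\gamma\|_+=O_p(p_n^3n^{-1/2}+p_n^{-7})=o_p(n^{-1/4}),\qquad\|\hat\gamma-\tilde\gamma\|_-=o_p(n^{-1/2}).$$

By the Wiener–Gelfand theorem, the spectrum of an element of the convolution algebra $\ell_+$ is the range of its Fourier series. Let $\Gamma$ be $\gamma$ with $\sigma^2$ subtracted at lag zero. Its Fourier series is $E[\varepsilon_0^2]|\phi(e^{i\omega})|^2>0$, so the logarithm is analytic near $\Gamma$ in $\ell_+$. By (I),
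$$\varphi=\exp\big((\log\Gamma)_{\ge1}\big),\qquad(a_{-s})_s=\exp\big(-(\log\Gamma)_{\ge1}\big),$$
where the subscript means restriction to positive indices. In view of (C), $\theta$ is thus an analytic function of $\Gamma$.

Its derivative is composed of convolutions with elements of $\ell_+$, restriction, reflection and the functional $y\mapsto\sum_{s\ge1}\varphi_sy_s$. By (2.4) it is bounded on $\ell_-$ as well. The Taylor remainder is $o_p(n^{-1/2})$ in $\ell_+$. Finally, by (R), $\hat\sigma^2-\sigma^2$ is a finite linear combination of the $\tilde\gamma_s-\gamma_s$ up to $o_p(n^{-1/2})$. □

## 5. Behavior of the empirical transforms.

Let $\Psi=(\psi,\psi_{10},\psi_{01},\psi_{11})$, define $\hat\Psi$ likewise, and put $\Delta=\hat\Psi-\Psi$. Let $\mathbb B$ be the Sobolev space of $\mathbb C^4$-valued functions on $\Xi\times\mathbb R$ with norm given by
$$\|F\|^4=\sum_{j=0}^{m+1}\iint|\partial_u^jF(\xi,u)|^4\langle u\rangle^{-10}\,du\,\Pi(d\xi).$$
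It is isomorphic to a closed subspace of a separable $L_4$-space. Write $\|\cdot\|_\Pi$ for the norm of $L_4(\Pi)$. The Sobolev inequality on $[u,u+1]$ gives
$$\|[F](\cdot,u)\|_\Pi\le P(u)\|F\|. \tag{5.1}$$
We regard $\ell$ as a function on $\Xi$. All its powers are $\Pi$-integrable.

**Lemma 3.** *We have $\|\Delta\|+\|\hat\varphi-\varphi\|_-=O_p(n^{-1/2})$, and $n^{1/2}(\Delta,\hat\varphi-\varphi)$ has a centered Gaussian weak limit in $\mathbb B\times\ell_-$.*

*Proof.* Let $G(x,y,z;u)=(1,x,y,xy)e^{iuz}$ and $W_t=G(A_t,B_t,T_t;\cdot)$, so that $\Psi=EW_0$. For $j\le m+1$, the function $\partial_u^jG$ and its first and second partial derivatives in $(x,y,z)$ are bounded by
$$C\langle u\rangle^2(1+|x|+|y|+|z|)^{m+3}. \tag{5.2}$$
We work on the event $\|\hat\theta-\theta\|_+\le1$. There the true and estimated versions of $a$, $b$, $w$ have $\ell_+$-norms at most $C\ell^4$. The corresponding linear combinations of the $Z_{t+s}$ are bounded by $C\ell^4\bar Z_t$, where $\bar Z_t=1+\sum_s\langle s\rangle^{-2}|Z_{t+s}|$ has $k$ moments.

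By (5.2), restoring the unobserved $Z$'s changes $\hat\Psi$ in norm by at most
$$\frac Cn\sum_{t=1}^n\bar Z_t^{m+3}\sum_{s:\,t+s\notin[1,n]}\langle s\rangle^{-2}|Z_{t+s}|=O_p(n^{-1}\log n).$$
After this change we expand in $\theta$. The second order remainder has norm at most $C\|\hat\theta-\theta\|_+^2\,n^{-1}\sum_t\bar Z_t^{m+5}=o_p(n^{-1/2})$. The derivative of $W_t$ with respect to $\theta_s=(\varphi_s,a_s,b_s)$ is
$$\dot W_{ts}=\big(-\xi_s\mathbf 1[1\le s\le\ell]Z_t\,\partial_zG,\ Z_{t+s}\,\partial_xG,\ Z_{t+s}\,\partial_yG\big),$$
evaluated at $(A_t,B_t,T_t)$.

By (1.2) and (2.4), replacing $\zeta_j$ with a copy $\zeta_j'$ changes $(A_0,B_0,T_0)$ by at most $C\ell^4\langle j\rangle^{-2}|\zeta_j-\zeta_j'|$. Since $k=2(m+5)$, Hölder's inequality and (5.2) give $\delta_j\le C\langle j\rangle^{-2}$ for $W_0$ and for $\partial_xG$ and $\partial_yG$. They also give $\delta_j\le C(\langle j\rangle^{-2}+|\varphi_{s-j}|)$ for $\dot W_{0s}$. Thus (3.1) yields
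$$\sup_sE\Big\|\frac1n\sum_{t=1}^n(\dot W_{ts}-E\dot W_{0s})\Big\|\le Cn^{-1/2}.$$
As $|\hat\theta_s-\theta_s|\le\langle s\rangle^{-2}\|\hat\theta-\theta\|_+$, we obtain
$$\Delta=\frac1n\sum_{t=1}^n(W_t-EW_0)+\sum_s(\hat\theta_s-\theta_s)\cdot E\dot W_{0s}+o_p(n^{-1/2}). \tag{5.3}$$

We claim that $\|E\dot W_{0s}\|\le C\langle s\rangle^{-2}$. For the first component use $|\xi_s|\mathbf 1[1\le s\le\ell]\le4\ell^3\langle s\rangle^{-2}$. For the others, note that $E[\varepsilon_j\,\partial G]=E[\varepsilon_j(\partial G-\partial G^{(j)})]$ has norm at most $C\langle j\rangle^{-2}$, and likewise with $\eta_j$. Then insert $Z_s=\eta_s+\sum_j\varphi_{s-j}\varepsilon_j$.

The second sum in (5.3) is therefore a bounded linear function of $\hat\theta-\theta\in\ell_-^3$. The rate follows from (3.1), (4.1) and Lemma 2. Lemma 1 applies jointly to $W_t$ and finitely many products $Z_tZ_{t+s}$. Tightness of $n^{1/2}(\tilde\gamma-\gamma)$ extends the joint convergence to the whole sequence of autocovariances. Lemma 2 and (5.3) now give the weak limit. □

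## 6. Estimating the function $L$.

Fix a filter $w$. Put $S(u)=\|\psi(\cdot,u)\|_\Pi$ and
$$D(u)=\min_{|v|\le|u|}S(v),\qquad D_w(u)=\min_{|v|\le|u|}|\psi_w(v)|.$$
Since $L'(0)=M'(0)=0$, condition (F) gives $|L'(u)|+|M'(u)|\le C|u|$. Hence $|(\log\psi_w)'(u)|\le C|u|$, and
$$D_w(u')\ge D_w(u)\exp\big(-C(u'^2-u^2)\big),\qquad0\le u\le u'. \tag{6.1}$$

**Lemma 4.** *Identity (1.3) holds for every filter. Moreover,*
$$D_w(u)\le P(u)D(u),\qquad\|[\Psi](\cdot,u)\|_\Pi\le P(u)S(u). \tag{6.2}$$

*Proof.* By (1.2), for any filter $w$ the logarithm of $E\exp(i(uT_0+xA_0+yB_0))$ is
$$\sum_sL\big(u(\Phi w)_s+x(\Phi a)_s+y(\Phi b)_s\big)+\sum_sM(uw_s+xa_s+yb_s). \tag{6.3}$$
Condition (F) allows termwise differentiation. We have $(\Phi a)_s=\mathbf 1[s=0]$, $(\Phi b)_0=(\Phi w)_0=1$ and $a_sb_s=0$. So the mixed derivative in $x$ and $y$ at $x=y=0$ is $L''(u)$. It also equals $-(\psi\psi_{11}-\psi_{10}\psi_{01})/\psi^2$. This proves (1.3).

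Choose $\ell$ so that the fixed filter is represented by a point of $\Xi_\ell$ at distance at least one from the boundary. The points within $\langle u\rangle^{-2}$ of it in every coordinate have $\Pi$-measure at least $1/P(u)$. For these points, (6.3) shows that $|\log\psi(\xi,u)-\log\psi_w(u)|\le C$. Hence $|\psi_w(u)|\le P(u)S(u)$. This gives the first inequality and, with (6.1),
$$D(u)\ge\exp(-C\langle u\rangle^2). \tag{6.4}$$

By (6.3) and (1.3), the functions $\partial_u\log\psi$ and $\psi_{jl}/\psi$ and their first $m$ derivatives are bounded by $\ell^CP(u)$. Thus $[\Psi]\le\ell^CP(u)|\psi|$. Split the integral of $\ell^{4C}|\psi|^4$ at $\ell=C'\langle u\rangle^2$. The lower part is at most $P(u)S^4(u)$. By (6.4) and $\Pi(\Xi_\ell)=2^{-\ell}$, so is the upper part if $C'$ is large. □

**Lemma 5.** *We have $K\le\exp((\log n)^{2/3})$ and $K\to\infty$ in probability. For every $P$,*
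$$D(K)=n^{-1/2}\Theta(K)(1+o_p(1)),\qquad P(K)\|\Delta\|/D(K)=o_p(1). \tag{6.5}$$

*Proof.* The first bound follows from (1.4) and $\hat S\le1$. By (5.1),
$$\Big|\min_{0\le v\le u}\hat S(v)-D(u)\Big|\le P(u)\|\Delta\|,\qquad u\ge0.$$
For fixed $u$, this and (6.4) show that $\Pr(K>u)\to1$. Now take $u=K$ and use $\|\Delta\|=O_p(n^{-1/2})$ and $P(K)/\Theta(K)=o_p(1)$. □

Let $Q$ be the symmetric bilinear form on $\mathbb C^4$, depending on $u$, with $Q(x,x)=x_1x_4-x_2x_3+L''x_1^2$. Then (1.3) says that $Q(\Psi,\Psi)=0$. Define a function $L_\Delta$, linear in $\Delta$, by
$$L_\Delta''=-2S^{-4}\int\bar\psi^2Q(\Psi,\Delta)\,d\Pi,\qquad L_\Delta(0)=L_\Delta'(0)=0.$$

**Lemma 6.** *For all $u$ we have $[L_\Delta''](u)\le P(u)\|\Delta\|/D(u)$. With probability tending to one,*
$$[\hat L''-L''-L_\Delta''](u)\le P(u)\|\Delta\|^2/D^2(u),\qquad|u|\le K.$$

*Proof.* We have
$$\hat L''-L''=-\hat S^{-4}\int\overline{\hat\psi}^{\,2}\big(2Q(\Psi,\Delta)+Q(\Delta,\Delta)\big)\,d\Pi. \tag{6.6}$$
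Let $F$ be the $\Pi$-integral of a product of $j$ components of $\Delta$ and $4-j$ components of $\Psi$, some of them possibly conjugated. Hölder's inequality, (5.1) and (6.2) give
$$[F]\le P\|\Delta\|^jS^{4-j}. \tag{6.7}$$
For $j=0$ we get $[S^4]\le PS^4$, and the quotient rule gives $[S^{-4}]\le PS^{-4}$. The case $j=1$ now proves the first assertion.

By (6.5) and (6.7), with probability tending to one we have $\|\Delta\|\le S$ and $[\hat S^4/S^4-1]\le P\|\Delta\|/S\le1/2$ on $[-K,K]$. Then (2.1) gives $[\hat S^{-4}-S^{-4}]\le P\|\Delta\|S^{-5}$. Expand (6.6) and apply (6.7) to each term. □

## 7. Estimating the density $h$.

Put $\Lambda(v)=\sum_sL(\varphi_sv)$ and $\hat\Lambda(v)=\sum_s\hat L(\hat\varphi_sv)$. Then $h^*=e^\Lambda$ and $[h^*]\le P|h^*|$. Let $e_n(v)=n^{-1/2}/D_w(\mu v)$ and
$$\Lambda_1(v)=\sum_sL_\Delta(\varphi_sv)+\sum_s(\hat\varphi_s-\varphi_s)\,vL'(\varphi_sv).$$
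The function $vL'(\varphi_sv)$ and its first $m$ derivatives are bounded by $C|\varphi_s|\langle v\rangle^2$. Thus (2.3), (6.2) and Lemma 6 give
$$[\Lambda_1](v)\le P(v)\,\frac{\|\Delta\|+\|\hat\varphi-\varphi\|_-}{D_w(\mu v)}. \tag{7.1}$$
This is a deterministic bound on a linear map defined on $\mathbb B\times\ell_-$.

**Proposition 1.** *For every filter $w$, with random factors that do not depend on $v\in\mathbb R$,*
$$[\hat h^*-h^*]\le O_p(1)\,\Theta^3|h^*|\min(1,e_n), \tag{7.2}$$
$$[\hat h^*-h^*-h^*\Lambda_1]\le o_p(1)\,\Theta^3|h^*|\,e_n. \tag{7.3}$$

*Proof.* We have $\mu,\hat\mu\ge1$. By Lemmas 2 and 5 we may assume that $\hat\mu\le\mu+1$ and $|\hat\mu^2-\mu^2|K^2\le1$. Put $\nu=\max(\mu,\hat\mu)$ and $\hat\chi(v)=\chi(K^2-\hat\mu^2v^2)$. Note that $[\hat\chi]\le P$.

Let $v$ be in the support of $\hat\chi$. Then $\nu|v|\le K$ and $\nu^2v^2\le\mu^2v^2+1$. By (6.1) and (6.2),
$$1/D(\nu v)\le\min\big(1/D(K),\,P(v)/D_w(\mu v)\big). \tag{7.4}$$
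With $F=\hat L-L$, the difference $\hat\Lambda-\Lambda-\Lambda_1$ equals
$$\sum_s(F-L_\Delta)(\varphi_sv)+\sum_s\big(F(\hat\varphi_sv)-F(\varphi_sv)\big)+\sum_s\big(L(\hat\varphi_sv)-L(\varphi_sv)-(\hat\varphi_s-\varphi_s)vL'(\varphi_sv)\big).$$
Apply (2.3) and Lemma 6 to the first two sums, and Taylor's formula to the third. With probability tending to one,
$$[\hat\Lambda-\Lambda-\Lambda_1](v)\le P(v)\Big(\frac{\|\Delta\|}{D(\nu v)}+\|\hat\varphi-\varphi\|_1\Big)^2.$$
The proof of (7.1) also bounds $[\Lambda_1](v)$ by $P(v)$ times the expression in parentheses. From (7.1), (7.4) and Lemmas 2, 3 and 5 we conclude that, uniformly on the support of $\hat\chi$,
$$[\hat\Lambda-\Lambda]=o_p(1),\qquad[\hat\Lambda-\Lambda]\le O_p(1)Pe_n,\qquad[\hat\Lambda-\Lambda-\Lambda_1]\le o_p(1)Pe_n. \tag{7.5}$$

Now let $v$ be in the support of $1-\hat\chi$. Then $\mu^2v^2\ge K^2-3$. By (6.1), (6.2) and (6.5), with probability tending to one,
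$$D_w(\mu v)\le CD_w(K)\le P(K)\Theta(K)n^{-1/2}\le C\Theta^2(v)n^{-1/2}.$$
Hence $1\le C\Theta^2\min(1,e_n)$ on this set. Since $K\to\infty$ in probability, $P/\Theta=o_p(1)$ uniformly on it.

Both assertions now follow from (2.1), (7.1), (7.5) and the identities
$$\hat h^*-h^*=\hat\chi h^*(e^{\hat\Lambda-\Lambda}-1)-(1-\hat\chi)h^*,$$
$$\hat h^*-h^*-h^*\Lambda_1=\hat\chi h^*(e^{\hat\Lambda-\Lambda}-1-\Lambda_1)-(1-\hat\chi)h^*(1+\Lambda_1).\qquad\square$$

*Proof of Theorem 1.* Take $w$ from (H). Then $\Theta^3(v)|h^*(v)|/D_w(\mu v)$ is square integrable. By (2.2) and (7.1), the map sending $(\Delta,\hat\varphi-\varphi)$ to the function with Fourier transform $h^*\Lambda_1$ is a bounded linear operator from $\mathbb B\times\ell_-$ into $L_{V_r}$. By (2.2) and (7.3), this function differs from $\hat h-h$ by $o_p(n^{-1/2})$ in $L_{V_r}$. Lemma 3 gives the result. □

## 8. An information bound.

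In this section we assume the conditions of Theorem 2(b), or those of Theorem 3(b) together with (T). In the second case $c_2>0$, because $c_2=0$ implies $\lambda>\kappa$, as shown in Section 9. By (T) and Plancherel's theorem, for $d=g$ or $d\in\mathcal F$,
$$\int\frac{|y|^2}{d}\le C\sum_{j=0}^k\int|y^{*(j)}|^2. \tag{8.1}$$

Let $\rho$ be a smooth even function, supported by $[-2/3,2/3]$, with $\sum_j\rho(\cdot-j)=1$. In particular $\rho(0)=1$. For a large frequency $u$ define a real function $y$ by
$$y^*(v)=\beta f^*(u)\rho\Big(\frac{v-u}\omega\Big)+\beta f^*(-u)\rho\Big(\frac{v+u}\omega\Big).$$
If $\alpha=0$, take $\omega=1$ and a small constant $\beta>0$. If $\alpha>0$, take $\omega=1/u$ and $\beta=u^{-k-1}$. Put $f_\tau=f+\tau y$ for $0\le\tau\le1$, and let $h_\tau$ be the corresponding density of $X_0$.

**Lemma 7.** *For all large $u$ we have $f_\tau\in\mathcal F$,*
$$\int y^2/f_\tau\le C|f^*(u)|^2\qquad\text{and}\qquad\|h_1-h_0\|_1\ge\beta|h^*(u/\mu)|.$$

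*Proof.* All moments of $y$ vanish, since $y^*=0$ near zero. Also $|y(x)|\le C|f^*(u)|\omega^{-2k}\langle x\rangle^{-2k}\le f(x)/2$ for large $u$. Within distance $\omega$ of $\pm u$ we have $|L'|\le C/\omega$. So $y^*/f^*$ and its first $k$ derivatives are bounded by $C\beta\omega^{-k}$, which is small. Hence $f_\tau\in\mathcal F$, and (8.1) gives the first inequality.

We have $f_1^*(\pm u)=(1+\beta)f^*(\pm u)$. For large $u$, the points $\varphi_su/\mu$ with $|\varphi_s|<\mu$ lie outside the support of $y^*$. Therefore $h_1^*(u/\mu)=(1+\beta)^jh^*(u/\mu)$ for some $j\ge1$. This gives the second inequality. □

We now cut the densities into frequency bands. Let $\varphi_s=0$ for $s>q$, and let $N\ge q$. Consider the *window* of variables $\varepsilon_s$, $|s|\le N$, and $\eta_t$, $-N\le t\le N+q$. Denote them by $U_0=\varepsilon_0$ and $U_i$, $i\in I$. Let $Y$ be their contribution to the vector $(Z_{-N},\dots,Z_{N+q})$. Then
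$$x\cdot Y=l_0(x)U_0+\sum_{i\in I}l_i(x)U_i,$$
where $l_i(x)=(\Phi x)_s$ if $U_i=\varepsilon_s$, and $l_i(x)=x_t$ if $U_i=\eta_t$. In the first case put $d_i=f_\tau$ and $c(i)=c_1$. In the second put $d_i=g$ and $c(i)=c_2$.

Let $R=1$ if $\alpha=0$, and $R=u^{1/2}$ if $\alpha>0$. Define $d_{ij}$ and $\nu_{ij}$ by
$$d_{ij}^*(v)=d_i^*(v)\rho(v/R-j),\qquad\nu_{ij}^2=\sup_\tau\int|d_{ij}|^2/d_i,\qquad j\in\mathbb Z.$$
If $\alpha=0$, the first $k$ derivatives of $d_i^*$ are bounded by $C|d_i^*|$, and (8.1) gives
$$\nu_{ij}\le C\langle j\rangle^{-c(i)}. \tag{8.2}$$
If $\alpha>0$, they are bounded by $P|d_i^*|$. Put $R_j=R\max(|j|-2/3,0)$. For every $\delta>0$ and all large $u$ we then get
$$\nu_{ij}\le\exp\big(-(1-\delta)c(i)R_j^\alpha\big)\quad(j\ne0),\qquad\nu_{i0}\le1+\sum_{j\ne0}\nu_{ij}. \tag{8.3}$$
In both cases $\sum_jd_{ij}/d_i=1$, with absolute convergence in $L_2(d_i)$.

Call $\mathbf j=(j_i)\in\mathbb Z^I$ *admissible* if there is an $x$ with
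$$\big||l_0(x)|-u\big|\le1\qquad\text{and}\qquad|l_i(x)-Rj_i|\le R,\quad i\in I. \tag{8.4}$$
Let $\Sigma$ be the sum of $\prod_{i\in I}\nu_{ij_i}$ over all admissible $\mathbf j$.

**Lemma 8.** *Let $\varphi_s=0$ for $s>q$, where $1\le q\le\min(n,N)$. For large $u$, the total variation distance between the laws of $(Z_1,\dots,Z_n)$ under $f_0$ and $f_1$ is at most*
$$C(nN)^{1/2}|f^*(u)|\,\Sigma,$$
*with $C$ independent of $n$, $N$, $q$ and $u$.*

*Proof.* Work under $f_\tau$, and put $\upsilon=y/f_\tau$. For an event $\mathcal E$ determined by $Z_1,\dots,Z_n$,
$$\frac d{d\tau}\Pr(\mathcal E)=\sum_{s=1-q}^nE[\mathbf 1_{\mathcal E}\,\upsilon(\varepsilon_s)].$$
Let $\upsilon_0=E(\upsilon(\varepsilon_0)\mid Y)$, and let $\upsilon_s$ be its shift by $s$ time units. The whole sequence $(Z_t)$ is a function of $Y$ and of variables independent of the window. We may therefore replace $\upsilon(\varepsilon_s)$ by $\upsilon_s$ in the last display. The $\upsilon_s$ are stationary, centered and $(2N+q)$-dependent. Hence the derivative is bounded by $C(nN)^{1/2}(E\upsilon_0^2)^{1/2}$.

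We have the expansion
$$\upsilon(\varepsilon_0)=\sum_{\mathbf j}F_{\mathbf j},\qquad F_{\mathbf j}=\upsilon(\varepsilon_0)\prod_{i\in I}\frac{d_{ij_i}}{d_i}(U_i).$$
By independence and Lemma 7, $F_{\mathbf j}$ has $L_2$-norm at most $C|f^*(u)|\prod_i\nu_{ij_i}$. In particular the series converges absolutely in $L_2$. Moreover,
$$E[F_{\mathbf j}\,e^{\mathrm ix\cdot Y}]=y^*(l_0(x))\prod_{i\in I}d_{ij_i}^*(l_i(x)).$$
If $\mathbf j$ is not admissible, this vanishes for all $x$, and so $E(F_{\mathbf j}\mid Y)=0$. Thus $(E\upsilon_0^2)^{1/2}\le C|f^*(u)|\Sigma$. Integration over $\tau$ finishes the proof. □

## 9. Proofs of Theorems 2 and 3.

The lower bounds use Le Cam's two-point argument. Suppose the laws of the observations under $f_0$ and $f_1$ have total variation distance at most $1/2$. Then, under one of them, any given estimator has error at least $\|h_1-h_0\|_1/2$ with probability at least $1/4$.

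*Proof of Theorem 2.* (a) Write $\phi=\phi_1/\phi_2$ in lowest terms, with $\phi_2(0)=1$ and $\phi_2$ of degree $p\ge1$. Let $w_{-s}$ be the coefficient of $z^s$ in $\phi_2$. Then $w$ is a filter and $\Phi w$ has finite support. Hence $D_w(u)\ge1/P(u)$.

For large $s$ the vectors $(\varphi_s,\dots,\varphi_{s+p-1})$ are nonzero and evolve under an invertible companion matrix. Their lengths are therefore at least $e^{-Cs}$. So, for some $c>0$ and all large $u$, at least $c\log u$ of the numbers $|\varphi_s|/\mu$ exceed $u^{-1/2}$. Each contributes a factor at most $Cu^{-c_1/2}$ to $|h^*(u/\mu)|$, and the remaining factors are at most one. This proves (H).

(b) Fix $N>q(2+\kappa/c_2)$. We first show that every $x$ with $l_0(x)=1$ satisfies
$$c_1+\sum_{i\in I}c(i)\mathbf 1[l_i(x)\neq0]\ge\kappa. \tag{9.1}$$
Otherwise $x$ has fewer than $\kappa/c_2$ nonzero entries. Split its support into clusters wherever consecutive indices differ by more than $q$. Each $(\Phi x)_s$ involves at most one cluster. Let $w$ be the restriction of $x$ to the cluster involved in $(\Phi x)_0$. Then $w$ is a filter, $\Phi w$ is supported by $[-N,N]$, and $(\Phi w)_s$ is either $0$ or $(\Phi x)_s$. Thus $\kappa_w$ is at most the left-hand side of (9.1), a contradiction.

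We claim that $\Sigma\le Cu^{c_1-\kappa}$. Since $I$ is fixed, (8.4) yields a $c>0$ with the following property. For large $u$ and admissible $\mathbf j$, the forms $l_i$ with $|j_i|\le cu$ do not have $l_0$ in their span. Enlarge their index set to a maximal $J\subset I$ whose forms do not have $l_0$ in their span. There are finitely many possible $J$, so it suffices to bound the contribution of each.

There is an $x$ with $l_0(x)=1$ and $l_i(x)=0$ for $i\in J$. By (9.1) and (8.2),
$$\prod_{i\in I\setminus J}\nu_{ij_i}\le Cu^{c_1-\kappa}.$$
Let $J_1\subset J$ index a basis for the span of the forms in $J$. By maximality of $J$, every $l_i$ is a linear combination of $l_0$ and the forms in $J_1$. Hence only a bounded number of admissible $\mathbf j$ share given values $j_i$, $i\in J_1$. The sum of $\prod_{i\in J_1}\nu_{ij_i}$ over these values is bounded because $c_1,c_2>1$. The factors with $i\in J\setminus J_1$ are bounded. This proves the claim.

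Lemma 8 now bounds the total variation distance by $Cn^{1/2}u^{-\kappa}$. This is at most $1/2$ if $u$ is a large multiple of $n^{1/(2\kappa)}$. By Lemma 7, $\|h_1-h_0\|_1$ is at least a positive multiple of $u^{-\lambda}$. So $n^{-\lambda/(2\kappa)}$ is a lower rate.

It remains to compute $\kappa$. We have $\sum_s(\Phi w)_sz^{-s}=\phi(z)\sum_tw_tz^{-t}$. Suppose every nonzero polynomial multiple of $\phi$ has at least $q+1$ terms. Then $\kappa=c_1(q+1)+c_2=\lambda+c_2$, attained at $w_s=\mathbf 1[s=0]$. The supposition is clearly true for $q=1$. In general, a multiple with at most $q$ terms forces $\det(z_i^{e_j})=0$ for some integers $0\le e_1<\dots<e_q$, where $z_1,\dots,z_q$ are the reciprocal roots of $\phi$. The square of this determinant is a nonzero symmetric polynomial in the $z_i$, and hence a nonzero polynomial in $\varphi_1,\dots,\varphi_q$. The countable union of the resulting zero sets is a null set. □

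*Proof of Theorem 3.* By (F) and (D$_\alpha$), both $-\log|f^*(u)|$ and $-\log|g^*(u)|$ are at most $C|u|^\alpha$ for all $u$. Dominated convergence gives, for every filter $w$ and $u\to\infty$,
$$|h^*(u/\mu)|=\exp\big(-(\lambda+o(1))u^\alpha\big),\qquad D_w(u)=\exp\big(-(\kappa_w+o(1))u^\alpha\big). \tag{9.2}$$
These relations are uniform over $\mathcal F$. Indeed, $|\tilde L(v)-L(v)|\le\min(1,v^2)$, so by exponential decay the exponents change only by $O(\log u)$.

(a) If $\lambda>\kappa$, choose $w$ with $\kappa_w<\lambda$. Then (9.2) gives (H). By (I), the sequence $a$ decays exponentially. Its truncations are filters for which $\sum_s|(\Phi w)_s|^\alpha$ tends to one. Thus $c_2=0$ implies $\kappa=c_1$, while $\lambda>c_1$ by (C).

(b) Let $0<t<\lambda/\kappa\le1$, and choose $w$ with $t\kappa_w<\lambda$. Use $\min(1,e_n)\le e_n^t$ in (7.2). Then (2.2) and (9.2) give $\|\hat h-h\|_{V_r}=O_p(n^{-t/2})$, uniformly over $\mathcal F$. This is the upper bound.

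For the lower bound fix $\delta_0>0$ and take
$$u^\alpha=\frac{(1+\delta_0)\log n}{2\kappa},\qquad N=q=\lceil\log^2n\rceil.$$
By (2.2), $g'$ is integrable. Conditioning on the innovations shows that deleting the coefficients with $s>q$ changes the law of the observations by at most $Cn\|g'\|_1\sum_{s>q}|\varphi_s|=o(1)$ in total variation, under $f_0$ and under $f_1$. We apply Lemma 8 to the truncated coefficients.

Let $0<\delta<1/2$. We claim that, for large $n$, every admissible $\mathbf j$ satisfies
$$\sum_{i\in I}c(i)R_{j_i}^\alpha\ge(\kappa-c_1-\delta)u^\alpha. \tag{9.3}$$
Suppose this fails along a subsequence. Take $x$ as in (8.4), and put $w^{(n)}=x/l_0(x)$. We have $|l_i(x)|\le R_{j_i}+2R$ and $R/u\to0$. Since $c_2>0$, the $w^{(n)}$ are uniformly bounded. Along a further subsequence they converge coordinatewise to some $w$. By dominated convergence, their images under the truncated $\Phi$ converge coordinatewise to $\Phi w$. Hence $(\Phi w)_0=1$, and Fatou's lemma gives
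$$c_1\sum_s|(\Phi w)_s|^\alpha+c_2\sum_s|w_s|^\alpha\le\kappa-\delta.$$
The map $\Phi$ is continuous on the space of $\alpha$-summable sequences. Truncating and rescaling $w$ therefore gives a filter $w'$ with $\kappa_{w'}<\kappa$. This contradiction proves (9.3).

From (8.3) and (9.3) we obtain
$$\Sigma\le\exp\big(-(1-2\delta)(\kappa-c_1-\delta)u^\alpha\big)\prod_{i\in I}\Big(\nu_{i0}+\sum_{j\ne0}\exp\big(-\delta c(i)R_j^\alpha\big)\Big).$$
The product has $O(\log^2n)=O(u^{2\alpha})$ factors, each at most $1+O(\exp(-cu^{\alpha/2}))$ for some $c>0$. It is therefore bounded. Since $\delta$ is arbitrary, $|f^*(u)|\Sigma\le\exp(-(\kappa-o(1))u^\alpha)$. By Lemma 8, the total variation distance between the two laws is at most $n^{-\delta_0/2+o(1)}+o(1)$, which tends to zero.

Finally, Lemma 7 and (9.2), applied with the original coefficients, give
$$\|h_1-h_0\|_1\ge n^{-(1+\delta_0)\lambda/(2\kappa)-o(1)}.$$
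Since $\delta_0$ is arbitrary, the lower bound follows. □

## References

[1] Bonhomme, S. and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Rev. Econom. Stud.* **77**, 491–533.

[2] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

[3] Dedecker, J., Samson, A. and Taupin, M.-L. (2014). Estimation in autoregressive model with measurement error. *ESAIM Probab. Stat.* **18**, 277–307.

[4] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

[5] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[6] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

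[7] Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* **26**, 157–170.

[8] Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20**, 69–76.

[9] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.* **2**, 722–740.

[10] Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65**, 139–165.

[11] Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory* **37**, 1105–1115.

[12] Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* **7**, 307–330.

[13] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

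[14] Politis, D. N. (2003). Adaptive bandwidth choice. *J. Nonparametr. Stat.* **15**, 517–533.

[15] Saavedra, A. and Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of an MA(1) process. *Stochastic Process. Appl.* **80**, 129–155.

[16] Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35**, 815–843.

[17] Schick, A. and Wefelmeyer, W. (2008). Root-n consistency in weighted $L_1$-spaces for density estimators of invertible linear processes. *Stat. Inference Stoch. Process.* **11**, 281–310.

[18] Székely, G. J. and Rao, C. R. (2000). Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā Ser. A* **62**, 193–202.

[19] Truquet, L. (2019). Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models. *Bernoulli* **25**, 2107–2136.

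[20] van Es, B., Spreij, P. and van Zanten, H. (2005). Nonparametric volatility density estimation for discrete time models. *J. Nonparametr. Stat.* **17**, 237–249.

[21] Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102**, 14150–14154.
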